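# Probabilities of Causation without Constancy: An Exact Identification Threshold under Hidden Markov Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when the probability that a binary treatment caused a binary outcome can be recovered by observing individuals who choose their own treatment and whose hidden condition keeps changing. The hidden condition is a time-homogeneous Markov state on an arbitrary space. It confounds treatment and outcome, and it is itself affected by treatment. We assume that both treatments have probability bounded away from zero after the first period, and that outcomes have no direct effect on later periods. Suppose the state receives shocks at rate at most $\lambda$ per period, and alters the probability of continuing a treatment by at most a factor $\Gamma$. When state and treatment determine the outcome, we prove that the probabilities of necessary and sufficient causation are identifiable from observational records of unlimited length if and only if

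$$\lambda+\arcsin\frac{\Gamma-1}{\Gamma+1}<\pi .$$

Below this threshold no monotonicity, exogeneity, proxy variable or experiment is needed, and the bounds that $T$ periods give for the first period shrink exponentially in $T$. If the outcome also has noise of its own, we obtain sharp bounds. At or above the threshold, identification fails even when a one-period experiment is added.

## 1 Introduction

A patient takes a drug and suffers an attack. The probability that the drug was responsible involves the responses of one person, at one moment, to two different treatments, and it is generally not determined by frequency data [Robins and Greenland, 1989, Pearl, 1999]. [Tian and Pearl, 2000] found the sharp bounds that an observational and an experimental study jointly place on it, and showed that the bounds meet under monotonicity.

Their paper ends with a difficulty. Probabilities of causation bear on a person's next decision when that person's background conditions stay constant. The authors observe that constancy is doubtful for agents exposed to a stream of shocks, and that such systems call for a time-dependent analysis. The same difficulty affects measurement. Under constancy we could wait until a patient has tried both treatments. Without it, the second response belongs to a changed patient. The first treatment may have brought about the change, and the change may be why the patient switched.

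We determine exactly how much change can be tolerated, in the Markov model of Section 2. Drift of the hidden state and self-selection each act as a linear operator that turns vectors through a limited angle. Shocks at rate $\lambda$ contribute at most $\lambda$. Selection of strength $\Gamma$ contributes at most $\arcsin[(\Gamma-1)/(\Gamma+1)]$.

If the two angles sum to less than $\pi$, and state and treatment determine the outcome, observational records identify the joint distribution of both potential outcomes in all periods (Theorem 1). If the sum is $\pi$ or more, none of the probabilities of causation is identifiable (Theorem 2). The second angle is always below $\pi/2$, so confounding of any finite strength can be overcome at up to $\pi/2$ shocks per period. Theorem 3 treats records of finite length.

Later work on probabilities of causation has refined the bounds using covariates and mediators [Dawid et al., 2017, Mueller et al., 2022], and has extended them to multi-valued variables [Shu and Li, 2026] and nondeterministic mechanisms [Watson and Beckers, 2026]. Point identification has been obtained by restricting response types [Maiti et al., 2025, Koch and Imai, 2026] or by measuring proxies [Shingaki and Kuroki, 2021]. [de Paula and Tamer, 2026] exploit repeated stochastic choices, with individual types that do not change.

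Changing hidden states have been handled by assuming finitely many states [Allman et al., 2009, Alexandrovich et al., 2016], additive observation noise [Gassiat et al., 2020], or rank and completeness conditions linking the state to observed variables [Hu and Shum, 2012, Tennenholtz et al., 2020]. The last two works cover sequential problems that we do not treat. However, completeness cannot hold between an infinite state space and finitely many binary observations. Our results require none of these three kinds of assumption.

Several ingredients are classical. Extrapolation to lag zero is the idea behind the reliability formula of [Heise, 1969]. Operator angles and their use in locating spectra are due to [Gustafson, 1968] and [Krein, 1969]. A limit of $\pi$ is familiar from aliasing in sampled continuous-time models [Phillips, 1973]. Our contribution is an extrapolation in the lengths of self-selected treatment spells, which removes confounding and carry-over together, and a construction showing that its range of validity cannot be enlarged.

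## 2 Probabilities of Causation in Dynamic Models: Definitions

In each period $t=1,2,\dots$ an individual has a hidden state $U_t$, a treatment $X_t\in\{0,1\}$ and an outcome $Y_t\in\{0,1\}$. The state lies in an arbitrary measurable space, unknown to the investigator. The *record* is the sequence $(X_t,Y_t)_{t\ge1}$.

**Definition 1** (*Dynamic causal model*)
*A model consists of the following.*

1. *An arbitrary joint distribution of $(U_1,X_1)$. We write $\nu_z=P(U_1\in\cdot\,,X_1=z)$ and $\nu=\nu_0+\nu_1$.*
2. *Markov kernels $Q_0,Q_1$. Given the past, $U_{t+1}$ has distribution $Q_{X_t}(U_t,\cdot)$.*
3. *Choice probabilities $a_{zz'}(u)\ge\eta$, for some $\eta>0$. Given $U_{t+1}$ and the past, $X_{t+1}=z'$ with probability $a_{X_tz'}(U_{t+1})$.*
4. *A response equation $Y_t=f(X_t,U_t,\epsilon_t)$, where the $\epsilon_t$ are i.i.d. and independent of all states and treatments.*

*The response is called deterministic if $f$ does not depend on $\epsilon_t$.*

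The potential outcomes are $Y_t(z)=f(z,U_t,\epsilon_t)$, and we put $\theta_z(u)=P(f(z,u,\epsilon_t)=1)$.

The first period, taken alone, is the unrestricted model of Tian and Pearl. Constancy is the case $Q_0=Q_1=I$. The model permits confounding through $U_t$, carry-over through $Q_{X_t}$, and habit through the dependence of $X_{t+1}$ on $X_t$. Item 3 requires each choice after the first to contain some fresh randomness.

**Definition 2** (*Probabilities of causation* [Pearl, 1999])
*For a given period $t$, let $\Delta_z=P(X_t=z,\,Y_t(1)=1,\,Y_t(0)=0)$. The probabilities of necessity, of sufficiency, and of both are*

$$PN=\frac{\Delta_1}{P(X_t=1,Y_t=1)},\qquad PS=\frac{\Delta_0}{P(X_t=0,Y_t=0)},\qquad PNS=\Delta_0+\Delta_1, \tag{1}$$

*whenever the denominators are positive.*

A quantity is *identifiable* in a class of models if any two members with the same distribution of the record give it the same value. Our classes are described by two numbers.

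**Definition 3** (*Selection strength*)
*A model has selection strength at most $\Gamma\ge1$ if $a_{zz}(u)\le\Gamma a_{zz}(u')$ for all $z,u,u'$. We write*

$$\gamma=\gamma(\Gamma)=\arcsin\frac{\Gamma-1}{\Gamma+1}\in[0,\pi/2).$$

Every model has selection strength at most $1/\eta$. Randomizing treatment from the second period onward gives $\Gamma=1$.

**Definition 4** (*Shock rate*)
*A model has shock rate at most $\lambda$ if $Q_z=e^{\lambda(K_z-I)}$ for some Markov kernels $K_0,K_1$.*

Equivalently, between observations the state follows a continuous-time jump process with total jump rate at most $\lambda$. Rates may vary with the state and the treatment, and a single shock may change the state in any way.

Our positive result holds under a weaker condition, which also admits diffusions. For an injective bounded operator $A$ on a real Hilbert space, let $\operatorname{ang}A\in[0,\pi]$ be the supremum, over $g\neq0$, of the angle between $g$ and $Ag$. Call the distributions $\nu Q_{z_1}\cdots Q_{z_k}$, $k\ge0$, *reachable*.

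**Definition 5** (*Drift*)
*A model has drift at most $\lambda$ if, for every reachable $\rho$, every $z$ and every $\delta>0$, there is a finite measure $\mu$ such that $\rho$ has a density in $L^2(\mu)$, and $Q_z$ is bounded and injective on $L^2(\mu)$ with $\operatorname{ang}Q_z\le\lambda+\delta$.*

## 3 Bounds and the Threshold of Identification

### 3.1 Operator formulation

Kernels act on functions to their right and on measures to their left. A function written inside a product of operators denotes multiplication by that function. Define

$$R_z=Q_z\,a_{zz},\qquad o_{zz'}=a_{zz'}/a_{zz},\qquad w=o_{01}o_{10}. \tag{2}$$

Thus $R_z$ advances the state by one period and retains those who stay on treatment $z$. Note that $o_{zz}=1$ and $\eta^2\le w\le\eta^{-2}$.

Take treatments $z_1,\dots,z_m$, integers $j_1,\dots,j_{m-1}\ge0$, and functions $q_i\in\{1,\theta_{z_i},1-\theta_{z_i}\}$. We call

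$$\nu_{z_1}\big(q_1\,R_{z_1}^{j_1}o_{z_1z_2}\,q_2\,R_{z_2}^{j_2}o_{z_2z_3}\cdots R_{z_{m-1}}^{j_{m-1}}o_{z_{m-1}z_m}\,q_m\big) \tag{3}$$

a *spell moment*. For $j\ge1$ we have $R_z^jo_{zz'}=(Q_za_{zz})^{j-1}Q_za_{zz'}$. Hence, when all exponents are positive, (3) is the probability of an observable event. The treatments begin with $j_1$ copies of $z_1$, then $j_2$ copies of $z_2$, and so on, followed by $z_m$. The first outcome of block $i$ is unrestricted, 1 or 0, according to $q_i$.

An exponent of zero describes a spell that takes no time. Such spell moments are not directly observable, but they contain products such as $\theta_1(1-\theta_0)$ evaluated at a single state. These are the products that Eq. (1) requires.

### 3.2 Bounds with unrestricted dynamics

Long records are of no help unless the dynamics are restricted.

**Proposition 1** *Take any model, and any distribution $p$ of $(X_1,Y_1(0),Y_1(1))$ that agrees with it on the distribution of $(X_1,Y_1)$. Then $p$ occurs in a model with the same distribution of the entire record.*

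*Proof.* Add four states $(y_0,y_1)$, with response $y_z$ to treatment $z$ and with choice probabilities copied from any old state. Start in these states according to $p$. Under treatment $z$, let $(y_0,y_1)$ move to the original conditional distribution of $U_2$ given $X_1=z,Y_1=y_z$, chosen arbitrarily if that event is null. The distribution of $(X_1,Y_1,U_2)$ is unchanged, and so is that of the record. ∎

In particular, the Tian–Pearl bounds for the first period remain sharp when the whole record is added to their data.

### 3.3 Identifiability below the threshold

**Lemma 1**
*(a) $\operatorname{ang}(AB)\le\operatorname{ang}A+\operatorname{ang}B$.*
*(b) Under selection strength at most $\Gamma$, multiplication by $a_{zz}$ has angle at most $\gamma$ on every $L^2(\mu)$.*
*(c) Shock rate at most $\lambda$ implies drift at most $\lambda$.*

*Proof.* Part (a) is the triangle inequality on the unit sphere.

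For (b), there is a constant $c>0$ with $|ca_{zz}-1|\le(\Gamma-1)/(\Gamma+1)=\sin\gamma$. Thus $ca_{zz}g$ lies in the ball of radius $\|g\|\sin\gamma$ about $g$, and makes an angle of at most $\gamma$ with $g$.

For (c), let $\rho$ be any probability measure, take $0<d<1$, and set

$$\mu=\sum_{k\ge0}d^{2k}\rho K_z^k. \tag{4}$$

Then $\rho\le\mu$ and $\mu K_z\le d^{-2}\mu$. By Jensen's inequality, $K_z$ has norm at most $1/d$ on $L^2(\mu)$. For $g\ne0$, let $h(s)=e^{sK_z}g$. The unit vector $h(s)/\|h(s)\|$ moves with speed at most $\|h'(s)\|/\|h(s)\|\le1/d$. Hence the invertible operator $Q_z=e^{-\lambda}e^{\lambda K_z}$ has angle at most $\lambda/d$. Take $d$ close to 1. ∎

The next lemma is a standard property of sectorial operators [Haase, 2006]. We include a proof.

**Lemma 2** *Let $R$ be bounded and injective on a real Hilbert space, with $\operatorname{ang}R<\pi$, and let $m_j=\langle h,R^jg\rangle$. The series*

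$$F(s)=\sum_{j\ge1}(-1)^{j-1}m_js^{-j}$$

*converges for large $s$, continues analytically along $(0,\infty)$, and satisfies*

$$m_0=\lim_{s\downarrow0}F(s). \tag{5}$$

*Thus $m_1,m_2,\dots$ determine $m_0$, by a rule that does not depend on $R$.*

*Proof.* Choose $\varphi\in[\pi/2,\pi)$ with $\operatorname{ang}R\le\varphi$. If two vectors $v,v'$ make an angle of at most $\varphi$, then

$$\|v+v'\|^2\ge(\|v'\|+\|v\|\cos\varphi)^2+\|v\|^2\sin^2\varphi .$$

Therefore, for all $v$ and all $s\ge0$,

$$\|(R+s)v\|\ge\sin\varphi\,\max\{s\|v\|,\|Rv\|\}. \tag{6}$$

The operator $R+s$ is invertible for large $s$. If it is invertible at $s_0>0$, then (6) and the Neumann series make it invertible for $|s-s_0|<s_0\sin\varphi$. It is therefore invertible for every $s>0$, and $\langle h,R(R+s)^{-1}g\rangle$ is the analytic continuation of $F$.

Put $v_s=s(R+s)^{-1}g$, so that $F(s)=m_0-\langle h,v_s\rangle$. By (6), the $v_s$ are bounded. Also $Rv_s=s(g-v_s)\to0$ as $s\downarrow0$. Every weak limit point of $v_s$ thus lies in the kernel of $R$ and is zero. Hence $v_s\to0$ weakly, which gives (5). ∎

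**Theorem 1** (*Identifiability*)
*Consider the class of all models that have drift at most $\lambda$ and selection strength at most $\Gamma$, for some pair satisfying*

$$\lambda+\gamma(\Gamma)<\pi. \tag{7}$$

*In this class, the distribution of the record determines the distribution of*

$$\big(X_t,Y_t,\theta_0(U_t),\theta_1(U_t)\big)_{t\ge1}.$$

*If the response is deterministic, it therefore determines the distribution of $(X_t,Y_t(0),Y_t(1))_{t\ge1}$. In particular, $PN$, $PS$ and $PNS$ are then identifiable in every period, also conditionally on any finite record of positive probability.*

*Proof.* Take two models in the class with the same distribution of the record. Let $\eta$ be a lower bound on the choice probabilities of both.

*Step 1: the models have the same spell moments.* We use induction on the number of zero exponents in (3). If there are none, the moment is observable.

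Otherwise, pick $i$ with $j_i=0$ and let that exponent vary. The moment takes the form $m_j=\sigma(R_{z_i}^jg)$. Here $g$ is bounded, and $\sigma$ is the positive measure formed by the factors to the left of $R_{z_i}^j$. All the multipliers are bounded, so $\sigma$ is at most a constant times the reachable distribution $\nu Q_{z_1}^{j_1}\cdots Q_{z_{i-1}}^{j_{i-1}}$.

Apply Definition 5 to this distribution, with $\delta<\pi-\lambda-\gamma$. Then $\sigma$ has a density $h\in L^2(\mu)$, and $m_j=\langle h,R_{z_i}^jg\rangle$. The operator $R_{z_i}$ is injective, and Lemma 1(a,b) gives $\operatorname{ang}R_{z_i}<\pi$. This holds in each of the two models. By induction they agree on $m_j$ for every $j\ge1$. By Lemma 2 they agree on $m_0$.

*Step 2: inserting responses into a record.* The probability of a finite record $E=\{X_t=x_t,Y_t=y_t:t\le T\}$ is a spell moment with all exponents equal to 1. Write $\bar x_t=1-x_t$. At period $t$ we may make either of two insertions, any number of times, using exponents equal to zero.

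- A step from $x_t$ to $x_t$ can insert the factor $\theta_{x_t}$.
- A step from $x_t$ to $\bar x_t$ and back can insert the factor $w\theta_{\bar x_t}$, or the factor $w$.

By Step 1, the models therefore agree on

$$\mathbb E\Big[1_E\prod_{t\le T}\theta_{x_t}(U_t)^{k_t}\,\theta_{\bar x_t}(U_t)^{l_t}\,w(U_t)^{n_t}\Big] \tag{8}$$

for all nonnegative integers with $n_t\ge l_t$.

*Step 3: removing the weights.* The polynomial $e_n(w)=1-(1-\eta^2w)^n$ has no constant term, and it tends to 1 uniformly on $[\eta^2,\eta^{-2}]$. By linearity, the models still agree when $w^{n_t}$ in (8) is replaced by $e_n(w)^{l_t}$. Letting $n\to\infty$, they agree on all mixed moments of $(\theta_0(U_t),\theta_1(U_t))_{t\le T}$ on the event $E$. These variables are bounded, so their moments determine their distribution on $E$. Since $E$ and $T$ are arbitrary, the first assertion follows.

For a deterministic response, $\theta_z(U_t)=Y_t(z)$. ∎

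Since $\gamma<\pi/2$ in every model, one case needs no knowledge of the selection strength.

**Corollary 1** (*Unrestricted selection strength*)
*The conclusions of Theorem 1 hold in the class of models satisfying either of the following.*

1. *The shock rate is at most $\pi/2$.*
2. *Each $Q_z$ has an invariant distribution $\mu_z$ under which every nonconstant square-integrable function of the state has strictly positive lag-one autocorrelation, and every reachable distribution has a density in $L^2(\mu_z)$.*

*Proof.* In both cases the drift is at most $\pi/2$. The first case is Lemma 1(c). In the second, $\langle g,Q_zg\rangle>0$ for all nonzero $g\in L^2(\mu_z)$. ∎

Constancy asks that every feature of the hidden state have autocorrelation one. Subject to the density condition, the second case asks only that the autocorrelations be positive.

When the outcome has noise of its own, Theorem 1 still identifies the causal effects $P(Y_t(z)=1)=\mathbb E\,\theta_z(U_t)$. It also yields the bounds one would have if the state were observed.

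**Corollary 2** (*Sharp bounds for a noisy response*)
*In the class of Theorem 1, the sharp bounds on $\Delta_z$ given the distribution of the record are*

$$\mathbb E\big[1_{X_t=z}\max\{0,\theta_1-\theta_0\}\big]\le\Delta_z\le\mathbb E\big[1_{X_t=z}\min\{\theta_1,1-\theta_0\}\big], \tag{9}$$

*with $\theta_0,\theta_1$ evaluated at $U_t$. Substitution in (1) gives sharp bounds on $PN$, $PS$ and $PNS$.*

*Proof.* Both ends are identified by Theorem 1. They are valid by the Fréchet inequalities conditional on $(U_t,X_t)$. With $\epsilon$ uniform on $(0,1)$, the response $f(z,u,\epsilon)=1\{\epsilon<\theta_z(u)\}$ attains the lower bound for both values of $z$. Replacing $\epsilon$ by $1-\epsilon$ under treatment 0 attains both upper bounds. Neither change affects the dynamics or the distribution of the record. ∎

### 3.4 Non-identifiability at and above the threshold

We now show that no method can improve on condition (7), for any value of $\Gamma$.

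**Theorem 2** (*Exactness of the threshold*)
*Suppose $\lambda+\gamma(\Gamma)\ge\pi$. For each of the first-period quantities $PN$, $PS$ and $PNS$, there are two models that give it different values and have the following properties.*

1. *Both have a countable state space, a deterministic response, shock rate at most $\lambda$ and selection strength at most $\Gamma$.*
2. *They agree on the distribution of the entire record.*
3. *They agree on the causal effects $P(Y_1(0)=1)$ and $P(Y_1(1)=1)$.*

*There are also two models with properties 1 and 2 whose first-period causal effects differ.*

*Proof.* The classes in Definition 4 increase with $\lambda$, so we may take $\lambda=\pi-\gamma$. Put $\beta=\cos\gamma=2\sqrt\Gamma/(1+\Gamma)$. Then $\cos\lambda=-\beta$.

*Step 1: the dynamics.* There are *active* states $(n,k)$, with $n\ge0$ and $k\in\{0,1\}$, and one absorbing state $\dagger$. Let $\ell$ be the indicator of the active states. Whatever the previous treatment, treatment 0 is chosen with probability $\alpha(u)$, where

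$$\alpha(n,0)=\alpha_0=\tfrac12,\qquad\alpha(n,1)=\alpha_1=\tfrac1{2\Gamma},\qquad\alpha(\dagger)=\tfrac12 .$$

The selection strength is $\max\{\Gamma,2-1/\Gamma\}=\Gamma$.

Under treatment 0, shocks arrive at rate $\lambda$. A shock sends $(n,k)$ to $(n-1,1-k)$ if $n\ge1$, and to $\dagger$ if $n=0$. Under treatment 1, the state $(n,k)$ jumps to $\dagger$ at rate $\log(2-2\alpha_k)<\lambda$ and makes no other moves. This rate is chosen so that

$$(1-\alpha)Q_1G=G/2\quad\text{whenever }G(\dagger)=0. \tag{10}$$

The responses are $Y_t(1)=\ell(U_t)$ and $Y_t(0)=b$, where for now $b\in\{0,1\}$ is a constant.

*Step 2: a signed measure.* Write $R=R_0=Q_0\alpha$. We construct a finite signed measure $\sigma$ on the active states such that

$$\sigma(\ell)=1,\qquad\sigma(R^{j+1}\ell)=0,\qquad\sigma(R^jQ_0\ell)=0\qquad(j\ge0). \tag{11}$$

It suffices to find a complex measure and take its real part.

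For $|\zeta|<1$ and a row vector $r=(r_0,r_1)\in\mathbb C^2$, let $[\zeta,r]$ give mass $(1-\zeta)\zeta^nr_k$ to $(n,k)$. Its total mass is $r_0+r_1$, and its total variation is at most $2(|r_0|+|r_1|)/(1-|\zeta|)$. Let $J$ be the $2\times2$ matrix that exchanges coordinates. On the active states, one shock under treatment 0 maps $[\zeta,r]$ to $[\zeta,\zeta rJ]$. Consequently, on those states,

$$[\zeta,r]Q_0=[\zeta,e^{-\lambda}re^{\lambda\zeta J}],\qquad[\zeta,r]R=[\zeta,rM(\zeta)], \tag{12}$$

where $M(\zeta)=e^{-\lambda}e^{\lambda\zeta J}\operatorname{diag}(\alpha_0,\alpha_1)$. For $\tau\in[-\pi,\pi]$, let

$$\xi=e^{-\lambda}\sqrt{\alpha_0\alpha_1}\;e^{i\tau}.$$

Suppose first that $\Gamma>1$. Set

$$\omega=\arccos(\beta\cos\tau)\in[\gamma,\lambda],\qquad\zeta_\pm=\pm i\omega/\lambda .$$

The matrix $M(\zeta_\pm)$ has trace $e^{-\lambda}(\alpha_0+\alpha_1)\cos\omega=\xi+\bar\xi$ and determinant $e^{-2\lambda}\alpha_0\alpha_1=\xi\bar\xi$. Hence $\xi$ is an eigenvalue.

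The vector $(1,-1)$ is not a left eigenvector, because $(1,-1)M(\zeta)=e^{-\lambda-\lambda\zeta}(\alpha_0,-\alpha_1)$. So there is a left eigenvector for $\xi$ of the form $r^\pm=(0,1)+p^\pm(1,-1)$, whose coordinates sum to 1. Summing the coordinates of $r^\pm M(\zeta_\pm)=\xi r^\pm$ gives a linear equation for $p^\pm$ with nonzero coefficient $e^{-\lambda-\lambda\zeta_\pm}(\alpha_0-\alpha_1)$. Thus $r^\pm$ is continuous and bounded in $\tau$.

The numbers $c_\pm=\mp e^{\mp i\omega}/(2i\sin\omega)$ are bounded, since $\sin\omega\ge\sin\gamma>0$. They satisfy

$$c_++c_-=1,\qquad c_+e^{i\omega}+c_-e^{-i\omega}=0. \tag{13}$$

Define

$$\sigma=\frac1{2\pi}\int_{-\pi}^{\pi}(1+e^{i\tau})^2\big(c_+[\zeta_+,r^+]+c_-[\zeta_-,r^-]\big)\,d\tau. \tag{14}$$

We have $|1+e^{i\tau}|^2=2(1+\cos\tau)$ and

$$1-|\zeta_\pm|=\frac{\lambda-\omega}{\lambda}\ge\frac{\cos\omega-\cos\lambda}{\lambda}=\frac{\beta(1+\cos\tau)}{\lambda}.$$

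The integrand therefore has uniformly bounded total variation for $|\tau|<\pi$, and $\sigma$ is finite. By (12),

$$[\zeta_\pm,r^\pm](R^j\ell)=\xi^j,\qquad[\zeta_\pm,r^\pm](R^jQ_0\ell)=\xi^je^{-\lambda}e^{\pm i\omega}.$$

The average of $(1+e^{i\tau})^2\xi^j$ over $\tau$ is 1 for $j=0$ and 0 for $j\ge1$. Together with (13), this proves (11).

If $\Gamma=1$, then $\lambda=\pi$ and $Q_0=2R$. In (14), replace the combination of two measures by $[i\tau/\pi,(\frac12,\frac12)]$. The vector $(\frac12,\frac12)$ is a left eigenvector of $M(i\tau/\pi)$ for $\xi$, and $1-|\tau|/\pi\ge(1+\cos\tau)/\pi$. Finiteness and the first two conditions of (11) follow as before. The third follows from $Q_0=2R$.

In either case, extend $\sigma$ by giving mass $-1$ to $\dagger$. Then $\sigma(1)=0$, and (11) still holds.

*Step 3: the measure cannot be detected after one period of treatment 0.* Let $H(u)$ be the probability of a given finite record starting in period 2, conditional on $U_2=u$. Every nonzero function of this kind is obtained from the constant 1 by repeated use of the maps

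$$H\mapsto\alpha Q_0H,\qquad H\mapsto(1-\alpha)\ell\,Q_1H,\qquad H\mapsto(1-\alpha)(1-\ell)Q_1H .$$

Let $\mathcal H$ be the linear span of $1$ and of the functions $(\alpha Q_0)^j\ell$ and $(\alpha Q_0)^j(\alpha\ell)$, $j\ge0$. The three maps send $1$ to

$$\alpha\ell+(1-\ell)/2,\qquad\ell-\alpha\ell,\qquad(1-\ell)/2 .$$

Every other generator $G$ vanishes at $\dagger$, so by (10) the maps send it to $\alpha Q_0G$, $G/2$ and $0$. Thus $\mathcal H$ is invariant under all three maps, and contains every $H$. Moreover,

$$\sigma Q_0(1)=0,\qquad\sigma Q_0\big((\alpha Q_0)^j\ell\big)=\sigma(R^jQ_0\ell)=0,\qquad\sigma Q_0\big((\alpha Q_0)^j(\alpha\ell)\big)=\sigma(R^{j+1}\ell)=0 .$$

Hence $\sigma Q_0(H)=0$ for every $H$. Adding a multiple of $\sigma$ to $\nu_0$ therefore changes the probability of no record.

*Step 4: the two models.* Make $b$ a coordinate of the state that never changes. Choose a probability measure $\rho$ of full support and $\delta>0$ with $\rho\ge\delta|\sigma|$. Define two initial distributions by

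$$\nu_1(u,b)=\tfrac14\rho(u),\qquad\nu_0^\pm(u,b)=\tfrac14\big[\rho(u)\pm(-1)^b\delta\,\sigma(u)\big].$$

By Step 3, applied to each value of $b$, the records have the same distribution. The perturbations of $P(Y_1(1)=1)$ cancel between $b=0$ and $b=1$. The value of $P(Y_1(0)=1)$ is unchanged because $\sigma(1)=0$.

However, $\Delta_0$ is the $\nu_0$-mass of the active states with $b=0$, and it differs between the models by $\delta/2$. So $PS$ and $PNS$ differ. Exchanging the labels 0 and 1 of both treatment and outcome gives a pair for $PN$. Perturbing only the part with $b=0$ gives a pair with different causal effects. ∎

### 3.5 Bounds from records of finite length

Theorem 1 uses analytic continuation, which by itself says nothing about finite data. Under a bounded shock rate, the recovery is stable.

**Theorem 3** (*Finite records*)
*Fix $\eta>0$, and $\lambda,\Gamma$ satisfying (7). Consider models with a deterministic response, choice probabilities at least $\eta$, shock rate at most $\lambda$ and selection strength at most $\Gamma$. There are constants $C>1$ and $c>0$, depending only on $(\lambda,\Gamma,\eta)$, with the following property. For each $T$ and $z$, there is a function $\psi$ of the first $T$ periods of the record such that, in every such model, the first-period $\Delta_z$ satisfies*

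$$|\Delta_z-\mathbb E\psi|\le Ce^{-cT},\qquad|\psi|\le C^T. \tag{15}$$

*Proof.* Constants depend only on $(\lambda,\Gamma,\eta)$ and may change from line to line. Operator norms refer to the supremum norm on bounded functions.

*Step 1: a resolvent bound.* Let $R=R_z$, and fix $d<1$ with $\lambda/d+\gamma<\pi$. For a state $u$, form the measure $\mu$ of (4) from the point mass at $u$. Its total mass is $(1-d^2)^{-1}$. Lemma 1 and (6) give, for $s\ge0$,

$$|Rg(u)|\le\|Rg\|_{L^2(\mu)}\le C\|(R+s)g\|_{L^2(\mu)}\le C\|(R+s)g\|_\infty .$$

Also $R^{-1}=a_{zz}^{-1}e^{-\lambda(K_z-I)}$ has norm at most $e^{2\lambda}/\eta$. Hence $\|g\|_\infty\le B\|(R+s)g\|_\infty$ for all $s\ge0$, with a constant $B\ge1$ that we may take to cover complex $g$. Starting at $s=0$ and applying the Neumann series repeatedly, we find that $R+s$ is invertible for all $s\ge0$, with inverse of norm at most $B$.

*Step 2: polynomial approximation.* Let

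$$\Omega=\{\zeta\in\mathbb C:|\zeta|\le2,\ \operatorname{dist}(\zeta,(-\infty,0])\ge1/(2B)\}.$$

Since $\|R\|\le1$, the spectrum of $R$ lies in the interior of $\Omega$, and its resolvent has norm at most $2B$ on the boundary.

The Bernstein–Walsh theorem [Walsh, 1969] states that a function holomorphic near a compact set with connected complement can be approximated on that set by polynomials, with error exponentially small in the degree. Apply it to $1/\zeta$ on $\Omega$ and multiply by $\zeta$. We obtain polynomials $p_n$ of degree at most $n$, with $p_n(0)=0$ and $|1-p_n|\le Ce^{-cn}$ on $\Omega$. By symmetry, their coefficients can be taken real. Cauchy's formula gives

$$\|I-p_n(R_z)\|\le Ce^{-cn}\qquad(z=0,1). \tag{16}$$

The $p_n$ are uniformly bounded on the disc $|\zeta-1|\le\frac12$, so the absolute values of their coefficients sum to at most $C^n$.

*Step 3: the statistic.* We treat $\Delta_0$; the case of $\Delta_1$ is symmetric. For $q\in\{1,\theta_1\}$, put

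$$W_n[q]=p_n(R_0)\,o_{01}\,q\,p_n(R_1)\,o_{10}.$$

By (16), $\|W_n[q]-wq\|\le Ce^{-cn}$. Let

$$D_{n_0}=I-\eta^2W_{n_0}[1],\qquad D_n=\eta^2\big(W_{n-1}[1]-W_n[1]\big)\quad(n>n_0).$$

These operators sum to multiplication by $1-\eta^2w$, which has norm at most $1-\eta^4$. Choose $n_0$ large, and then $v>1$ close to 1, so that $\sum_{n\ge n_0}v^n\|D_n\|\le1-\eta^4/2$. Define

$$Z_L=\eta^2\sum_{k\ge0}\ \sum_{n_1+\dots+n_k\le L}D_{n_1}\cdots D_{n_k}.$$

Without the restriction on $n_1+\dots+n_k$, this is the Neumann series for $w^{-1}$. The omitted terms have total norm at most $Cv^{-L}$. Therefore

$$\nu_0\big((1-\theta_0)\,W_L[\theta_1]\,Z_L1\big) \tag{17}$$

differs from $\nu_0((1-\theta_0)\theta_1)=\Delta_0$ by at most $Ce^{-cL}$.

Since $p_n(0)=0$, expression (17) expands into spell moments with positive exponents. These are probabilities of events in the first $4L+1$ periods. There are at most $2^L$ products in $Z_L$, so the absolute values of the coefficients sum to at most $C^L$. Let $\psi$ be the same combination of the indicators of these events, with $L=\lfloor(T-1)/4\rfloor$. For $T<5$, take $\psi=0$. ∎

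The sharp bounds on $\Delta_z$ from $T$ periods thus have width at most $2Ce^{-cT}$. Averaging $\psi$ over $N$ independent individuals gives root mean squared error at most $Ce^{-cT}+C^TN^{-1/2}$. With $T$ a suitable multiple of $\log N$, this is $O(N^{-\kappa})$ for some $\kappa>0$. We make no claim that the exponent is optimal.

### 3.6 Summary of results

Table 1 collects the conclusions. The critical shock rate $\pi-\gamma(\Gamma)$ is approximately 3.14 for $\Gamma=1$, 2.80 for $\Gamma=2$ and 2.18 for $\Gamma=10$. It decreases to $\pi/2$ as $\Gamma\to\infty$. Self-selection can therefore cost at most half of the rate tolerated under randomized follow-up.

Table 1: What the record reveals about $PN$, $PS$ and $PNS$ in the model of Definition 1.

| Assumption on shock rate and selection | Deterministic response | Noisy response |
|---|---|---|
| $\lambda\le\pi/2$, any $\Gamma$ | identifiable | sharp bounds (9) |
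| $\lambda+\gamma(\Gamma)<\pi$ | identifiable | sharp bounds (9) |
| $\lambda+\gamma(\Gamma)\ge\pi$ | not identifiable | not identifiable |
| none | first-period bounds not improved | first-period bounds not improved |

The exclusion of direct feedback from outcomes to later choices cannot simply be dropped. Let a binary state flip with probability $2\delta$ per period, where $0<\delta<1/4$. Let the treatment switch with probability $1/2$ if the state has just flipped, and with probability $\delta/(1-2\delta)$ otherwise. Compare the responses $Y_t=U_t$ and $Y_t=U_t\oplus X_t$.

In both cases the previous state can be read from $(X_{t-1},Y_{t-1})$, so the choice depends only on $(U_t,X_{t-1},Y_{t-1})$. In both, the record is a Markov chain that moves to each of its other three values with probability $\delta$. From a uniform start the two records have the same distribution. Yet $PN=0$ in the first model and $PN=1$ in the second, however rare the shocks.

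## 4 Example: Legal Responsibility

A plaintiff took a drug ($X_1=1$) and had an attack of a recurrent illness ($Y_1=1$). Suppose the data arise from the following hypothetical population, whose structure is unknown to the court.

A patient is either *sensitive*, having an attack exactly when on the drug, or *protected*, having an attack exactly when off it. The two states are initially equally common. In every period, sensitive patients take the drug with probability $1/4$ and protected patients with probability $3/4$. Off the drug, the state flips with probability $1/4$. On the drug, sensitive patients become protected with probability $1/2$, and protected patients remain so.

In the first period, users and non-users both have attacks at rate $1/4$. A randomized trial finds rate $1/2$ in both arms. With these data, the Tian–Pearl bounds are $0\le PN\le1$.

Withdrawal of the drug gives misleading answers. Among patients like the plaintiff who choose to stop in period 2, three quarters have no attack. If all were made to stop, one half would have none. Neither fraction is $PN$.

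Now suppose the court accepts Definition 1 with a deterministic response, no habit, and shock rate at most $\pi/2$. It assumes nothing about the number of hidden states. Let $S(j,k)$ be the probability that a record opens with exactly $j$ periods on the drug, the first with an attack, followed by exactly $k$ periods off it, the first without an attack. Then

$$S(j,k)=\nu_1\big(\theta_1R_1^j\,o_{10}(1-\theta_0)R_0^k\,o_{01}\big).$$

Without habit we have $w=1$, so $\Delta_1=S(0,0)$. For $j,k\ge1$, the records show

$$S(j,k)=\tfrac38\,8^{-j}g_k,\qquad g_1=\tfrac38,\quad g_2=\tfrac14,\quad g_{k+2}=\tfrac34g_{k+1}-\tfrac3{32}g_k .$$

The recurrence has distinct positive roots. Rule (5) sends each sequence $\xi^j$ with $\xi>0$ to 1, so here it amounts to running the recurrence backward. This gives $g_0=1/3$ and $S(0,0)=1/8$. Since $P(X_1=1,Y_1=1)=1/8$, we obtain $PN=1$. Up to sampling error, the observational records establish that the drug caused the attack.

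## 5 Conclusion

Within the model of Definition 1, constancy can be replaced by a limit on how fast the hidden state changes. For a deterministic response the exact limit is $\lambda+\gamma(\Gamma)<\pi$. Below it, records of self-selected treatments determine both the causal effects and the probabilities of causation, whatever the size of the hidden state space. At or above it, neither is identifiable.

The results concern repeatable outcomes, mechanisms that are the same in every period, and the effect of a treatment on the outcome of its own period. We do not identify the effects of treatment sequences on later outcomes. The limits $\lambda$ and $\Gamma$ must come from substantive knowledge. Theorem 2 shows that some distributions of the record leave the answer undetermined above the threshold, not that all do. Finding the sharp bounds for a given distribution in that region remains open.
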